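# A Speed-Up Law for the Scaling Factor in Fine-Tuning with LoRA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank adapters (LoRA) multiply a trainable rank-$r$ product by a scaling factor $\gamma_r$. The rank-stabilized choice $\gamma_r\propto 1/\sqrt r$ was derived from a stability condition, which says nothing about the loss that training reaches. We determine what the factor buys for a layer trained by plain SGD on a convex loss with noisy labels, when a few input directions are $R$ times larger than the rest. Full fine-tuning can need $\Omega(R^2)$ steps under every learning rate schedule. LoRA is governed by $\chi=\gamma_r r\sigma^2$, where $\sigma^2$ is the initialization variance. If the large directions are uninformative, or the remaining input is high-dimensional, then at $\chi\asymp R$ it needs only $O(\log R)$ steps. For scalar outputs and uninformative large directions, we prove the law $\Theta(R^2/\chi^2)$ over a polynomial range of $\chi$. The factor $1/\sqrt r$ therefore gives a speed-up linear in the rank, which tuning the learning rate under $1/r$ does not reproduce. We also show that a loss gap of order $1/r$ is unavoidable in this regime, even when the best update has rank one.

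## 1 Introduction

Fine-tuning a large pre-trained model is commonly done with LoRA (Hu et al., 2022), which freezes a weight matrix and trains a scaled low-rank correction to it. Kalajdzievski (2023) observed that the conventional factor $\alpha/r$ makes all ranks perform alike. With the factor $\alpha/\sqrt r$, called rank-stabilized LoRA (rsLoRA), higher ranks performed better, and a learning rate sweep at low rank did not close the gap.

The theorem accompanying these experiments concerns the size of activations and gradients, and it expressly leaves performance open. In the approximation it uses, one factor of the adapter stays at its initial value. There the scaling factor and the learning rate $\eta$ enter only through $\eta\gamma_r^2$, and the infinite-rank limit is full fine-tuning. The approximation thus cannot explain why the scaling factor should do anything that a learning rate does not.

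In this paper we show that the neglected terms can change the number of training steps exponentially. They shrink the adapter along the input directions that limit the learning rate, while leaving its other input weights almost intact. The scaling factor determines how much can be gained from this. We prove upper bounds for the unmodified algorithm, with both factors trained from the standard initialization. We then prove lower bounds showing that the factorization, the scaling factor and the rank are each needed.

## 2 Background and Relevant Works

We first fix the training procedure, and then review what is known about large steps in factorized models.

### 2.1 Low-Rank Adapters and Their Scaling

An adapter adds $\gamma_rBAx$ to the output of a layer with input $x$. Here $B\in\mathbb R^{m\times r}$ starts at zero, and $A$ starts with iid $\mathcal N(0,\sigma^2)$ entries. An example is a pair $(x,\ell)$, where the loss $\ell:\mathbb R^m\to\mathbb R$ absorbs the label and the pre-trained output. The population loss of an update $\Delta$ is $L(\Delta)=\mathbb E\,\ell(\Delta x)$. Each SGD step draws a fresh example and sets, simultaneously,

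$$B\leftarrow B-\eta_t\gamma_r\,v(Ax)^\top,\qquad A\leftarrow A-\eta_t\gamma_r\,B^\top vx^\top,\qquad v=\nabla\ell(\gamma_rBAx).\tag{1}$$

Full fine-tuning means $\Delta\leftarrow\Delta-\eta_t\nabla\ell(\Delta x)x^\top$, started at zero.

When $A$ barely moves, LoRA is a random projection of full fine-tuning (Malladi et al., 2023; Hao et al., 2024). Hayou et al. (2024) and Chen et al. (2026) derive learning rate rules from a fixed number of steps. Zhang et al. (2026) find experimentally that raising the scaling factor reaches losses that raising the learning rate does not, and they analyze single updates and the Hessian. Mu and Klabjan (2025) and Wang et al. (2026) bound the time to reach stationary points of the factorized objective. None of these results separates scaling factors by the number of steps needed to reach a given loss.

### 2.2 Large Steps in Factorized Models

Gradient flow conserves $AA^\top-B^\top B$ (Arora et al., 2018; Du et al., 2018). Arora et al. also proposed that factorization can accelerate training, and illustrated this for $\ell_p$ regression with $p>2$.

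Large steps and noise are known to break the conservation law and to move training toward balanced or flat parameters (Lewkowycz et al., 2020; Wang et al., 2022; Ziyin et al., 2023; Andriushchenko et al., 2023). We build on that idea and turn it into a rate of convergence. With exact gradients, cyclical learning rates can already exploit a gap in the spectrum (Oymak, 2021; Goujaud et al., 2022). Our lower bound for stochastic full fine-tuning covers such schedules.

## 3 The Speed-Up Law: Adapters on Inputs with Outliers

Activations of language models often contain a few directions that are far larger than the others (Dettmers et al., 2022; Sun et al., 2024). We study tasks with this structure. Throughout, $\|\cdot\|$ is the Frobenius norm, and $c,C$ are positive absolute constants.

**Definition 3.1.** Let $R\ge1$ and $0<\mu\le1$. An **$(R,\mu)$-task** is a distribution of examples with $x=(Rs,u)\in\mathbb R^k\times\mathbb R^n$ in some orthonormal basis, such that:

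1. $|s|,|u|\le1$, $\ \mathbb E[su^\top]=0$, and $\mathbb E[ss^\top]\succeq\mu I$.
2. $\ell$ is convex, $\ell(0)=0$, $|\nabla\ell|\le1$, and $\nabla\ell$ is 1-Lipschitz.
3. For all $z$, $\ \mathbb E[\nabla\ell(z)\nabla\ell(z)^\top\mid x]\succeq\mu I$ and $\mathbb E[\ell(z)\mid x]\ge\mu|z|-1/\mu$.
4. $L$ has a minimizer $U$ with $\|U\|\le1/\mu$.

We call $s$ the outliers and $u$ the bulk. The outliers are **uninformative** if $\mathbb E[s\mid u,\ell]=0$. The bulk is **$\omega$-diffuse** if some orthogonal projection $\Pi$ satisfies $|\Pi u|^2\ge\mu$ almost surely and $\mathbb E[\Pi uu^\top\Pi]\preceq\omega I$.

The learner need not know the basis, since (1) and its initialization are rotation invariant. The condition $\mathbb E[su^\top]=0$ is automatic when the outliers span a top eigenspace of $\mathbb E[xx^\top]$. Condition 3 expresses label noise. For example, conditions 2 and 3 hold for rescaled cross-entropy on sum-zero logits, provided the pre-trained logits are bounded and all conditional label probabilities are bounded below. Taking traces gives $k,m\le1/\mu$, while $n$ is unrestricted.

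The quantity that controls the speed of training is

$$\chi=\gamma_r\,r\,\sigma^2 .\tag{2}$$

It equals $\alpha\sigma^2$ for conventional LoRA and $\alpha\sigma^2\sqrt r$ for rsLoRA. Write $\Lambda=\sqrt{\chi/R}$. A *two-stage schedule* is a predetermined schedule that is constant except for one drop.

**Theorem 3.2.** *Let $\varepsilon,\delta\in(0,\frac12)$ and $K=(\Lambda+\Lambda^{-1})/(\mu\varepsilon\delta)$. Consider an $(R,\mu)$-task with $R\ge K^C$, and suppose that either*

*(i) the outliers are uninformative, or*

*(ii) the bulk is $K^{-C}$-diffuse and $r\ge K^C$.*

*Then there is a two-stage schedule of length $T\le K^C\log R$ for which, with probability at least $1-\delta$,*

$$L(\gamma_rB_TA_T)\le L(U)+\varepsilon+\frac{C\|U\|^2}{\delta r}.\tag{3}$$

At $\chi\asymp R$, the size of the outliers costs only a logarithm. Neither the time nor the rank depends on $n$. In case (i) the required rank does not depend on $m$, $k$ or $\mu$ either. In case (ii) the labels may depend on the outliers in any way.

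For scalar outputs we obtain the exact dependence on $\chi$.

**Theorem 3.3.** *Let $\varepsilon,\delta\in(0,\frac12)$ and $K=1/(\mu\varepsilon\delta)$. Consider an $(R,\mu)$-task with $m=1$, uninformative outliers and $R\ge K^C$. If $R^{1/5}\le\chi\le R$, there is a two-stage schedule for which, with probability at least $1-\delta$, inequality (3) holds at some step*

$$T\le K^C\Big(\log R+\frac{R^2}{\chi^2}\Big).$$

The proofs are in Appendices A–C. The schedules depend on the task only through $R$ and $\mu$.

The first stage uses a learning rate far above the stability threshold at initialization, so the loss initially spikes. During the spike, the second-order terms of (1) contract the imbalance between $B$ and the outlier columns of $A$, while the loss contracts their balanced part. Both therefore shrink geometrically. The bulk columns receive gradients $R$ times smaller and hardly move. After $O(\log R)$ steps, $Ax$ represents the outliers and the bulk at comparable sizes, and the second stage solves a well-scaled problem.

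## 4 Ablation Results

We now remove the factorization, the large scaling factor and the high rank, one at a time. These ablations are proved rather than measured. All tasks below have $m=k=1$, uninformative outliers, $\mu=1/12$ and $\|U\|=1$, so the results of Section 3 apply to them.

Call a sequence of learning rates *admissible* if $0\le\eta_t\le1/(4\gamma_rR)$. It may depend on the entire run. The upper limit is of order $\chi R$ times the initial stability scale $1/(\gamma_r^2r\sigma^2R^2)$, and the schedules of Section 3 respect it.

**Theorem 4.1.** *The following hold for every $R\ge1$.*

*(a) Full fine-tuning. There is a task on which every predetermined nonnegative schedule of length $T\le R^2/80$ gives $L(\Delta_T)-L(U)\ge c$ with probability at least $1/48$.*

*(b) Scaling factor. There is a task such that, for all $r,\gamma_r,\sigma$, the following holds with probability at least $0.9$. Under every admissible sequence, the excess loss of LoRA is at least $1/16$ at all steps $T\le c\min\{R^2/\chi^2,\ R^{8/5}\}$.*

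*(c) Rank. For each $r$ there is a task such that, for all $\gamma_r,\sigma$, the following holds with probability at least $0.9$. Under every admissible sequence, the excess loss of rank-$r$ LoRA is at least $c/r$ at all steps $T\le cR^{8/5}$.*

See Appendix D for the proof. For a fixed small accuracy and failure probability, we obtain the following worst-case step counts on these tasks. In the middle two rows, $\alpha$ and $\sigma$ are fixed.

| Method | Steps, with a tuned schedule |
|---|---|
| Full fine-tuning | $\Omega(R^2)$ |
| LoRA, $\gamma_r=\alpha/r$ | $\Omega(R^{8/5})$ at every rank |
| rsLoRA, $\gamma_r=\alpha/\sqrt r$ | $\Theta(R^2/r)$ for $R^{2/5}\lesssim r\lesssim R^2/\log R$ |
| $\chi\asymp R$, large constant rank | $O(\log R)$ |

Rank thus has two separate roles. It affects the speed through $\chi$, so the same speed-up is available at lower cost by raising $\alpha$ or $\sigma$. It also sets the attainable accuracy, and by part (c) no scaling can replace it there. Since $U$ has rank one in part (c), a low-rank optimal update does not imply that a low-rank adapter suffices.

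## 5 Conclusion

We proved that LoRA can be exponentially faster than full fine-tuning under the same optimizer, and that the gain is controlled by $\gamma_rr\sigma^2$. For scalar outputs, the trade-off between rank and training length under rsLoRA has the exact order $T\asymp R^2/r$.

The results concern one adapted layer, convex losses and single-example SGD. They do not cover Adam, or full fine-tuning with whitened inputs. The polynomial factors are not optimized, and we report no experiments. Two questions remain open: whether the exponent in Theorem 3.3 holds for $m>1$, and whether informative outliers can be handled with $r<m$.

## A The Two Stages

We write $K^{O(1)}$ for a bound by an absolute power of $K$. The constant $C$ in the theorems is chosen last, so $R$ exceeds every such bound that occurs. We prove failure probabilities $O(\delta)$, which suffices after rescaling $\delta$. In both upper bounds, $R^{-1/2}\le\Lambda\le K$.

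### A.1 Rescaling

Split $A=(A^s,A^u)$ and set $P=\sqrt{\gamma_rR}\,A^s$, $F=\sqrt{\gamma_r/R}\,A^u$ and $h=\eta\gamma_rR$. From now on $B$ denotes $\sqrt{\gamma_rR}$ times the original factor. With $\phi=Fu$, the adapter outputs $z=B(Ps+\phi)$, and (1) becomes

$$B'=B-hv(Ps+\phi)^\top,\qquad P'=P-hB^\top vs^\top,\qquad F'=F-hR^{-2}B^\top vu^\top.\tag{4}$$

The entries of $F_0$ have variance $\Lambda^2/r$, and those of $P_0$ have variance $R^2\Lambda^2/r$. Define

$$Z=\begin{pmatrix}B\\P^\top\end{pmatrix},\quad W=BP,\quad N=\|Z\|^2,\quad D=PP^\top-B^\top B,\quad S=\begin{pmatrix}0&vs^\top\\sv^\top&0\end{pmatrix}.$$

Then $\|S\|_{\rm op}\le1$ and

$$Z'=(I-hS)Z-h\binom v0\phi^\top.\tag{5}$$

Let $\mathcal L(X,Y)=\mathbb E\,\ell(Xs+Yu)$. Condition 1 gives $\|X\|\,\mathbb E|Xs+Yu|\ge\mathbb E\langle Xs,Xs+Yu\rangle\ge\mu\|X\|^2$. By condition 3,

$$\mathcal L(X,Y)\ge\mu^2\|X\|-1/\mu.\tag{6}$$

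Put $\kappa=3\Lambda\delta^{-1/4}$. By Markov's inequality, with probability $1-O(\delta)$ we have $\|P_0\|\le K^{O(1)}R$ and $\mathbb E_u|F_0u|^4\le3\Lambda^4/\delta$. On this event, $\mathbb E_u|Fu|^4\le\kappa^4$ whenever $\|F-F_0\|\le\Lambda$.

Write $U=(X_*/R,\,Y_*)$. Since $L(U)\le0$, (6) gives $\|X_*\|\le\mu^{-3}$. For uninformative outliers, Jensen's inequality lets us take $X_*=0$. We use the usual random-feature comparator

$$B_*=Y_*F_0^\top/\Lambda^2,\qquad f_*=\mathcal L(X_*,B_*F_0).$$

Gaussian moments give $\mathbb E\|B_*\|^2=\|Y_*\|^2/\Lambda^2$ and $\mathbb E|(B_*F_0-Y_*)u|^2\le2\|Y_*\|^2/r$. Since $U$ is a minimizer and $\ell$ is smooth, $0\le f_*-L(U)\le\frac12\mathbb E_u|(B_*F_0-Y_*)u|^2$. Hence, with probability $1-O(\delta)$,

$$\|B_*\|\le K/\Lambda,\qquad f_*\le L(U)+\|U\|^2/(\delta r).\tag{7}$$

We work on these initialization events.

### A.2 Large steps

**Lemma A.1.** *Let $V=\|D\|^2+\mu^3N^2/400$. If $0<h\le\mu^5/100$ and $\mathbb E|\phi|^4\le\kappa^4$, then one step satisfies*

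$$\mathbb EV'\le\Big(1-\frac{\mu^3h^2}4\Big)V+\frac{C(1+\kappa^4)}{\mu^9h^2}.$$

*Proof.* We first bound $N^2$. From (4) and (5),

$$N'-N=-4h\,v\cdot z+2h\,v\cdot B\phi+\|Z'-Z\|^2,\qquad\|Z'-Z\|\le h(\sqrt N+|\phi|).$$

The second relation gives $|N'-N|\le3h(\sqrt N+|\phi|)^2$. Convexity and (6) give $\mathbb E\,v\cdot z\ge\mathbb E\,\ell(z)\ge\mu^2\|W\|-1/\mu$. Expanding $N'^2-N^2=2N(N'-N)+(N'-N)^2$ yields

$$\mathbb EN'^2-N^2\le-8h\mu^2N\|W\|+8hN/\mu+4h\kappa N^{3/2}+88h^2(N^2+\kappa^4).\tag{8}$$

Next we bound $\|D\|^2$. Under $Z\mapsto(I-hS)Z$ the first-order terms in $D$ cancel, and $D$ becomes $D-h^2Q$, where

$$Q=|v|^2(Ps)(Ps)^\top-|s|^2(B^\top v)(B^\top v)^\top,\qquad\|Q\|\le N.$$

Direct multiplication gives

$$\langle D,Q\rangle=|v|^2\big(|P^\top Ps|^2-|Ws|^2\big)+|s|^2\big(|BB^\top v|^2-|W^\top v|^2\big).$$

Use conditions 1 and 3, then $k,m\le1/\mu$ and $\|W\|\le N/2$, to get

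$$\mathbb E\langle D,Q\rangle\ge\mu^2\big(\|P^\top P\|^2+\|BB^\top\|^2\big)-2\|W\|^2\ge\tfrac12\mu^3N^2-N\|W\|.$$

The gradient of $Z\mapsto\|D\|^2$ has norm at most $4\|Z\|^3$. The last term of (5) therefore changes $\|D\|^2$ by at most $4h|\phi|(2\sqrt N+|\phi|)^3$. Thus

$$\mathbb E\|D'\|^2-\|D\|^2\le-h^2\mu^3N^2+2h^2N\|W\|+h^4N^2+128h\kappa N^{3/2}+16h\kappa^4.\tag{9}$$

Add $\mu^3/400$ times (8) to (9). The terms in $N\|W\|$ have a nonpositive sum, because $h\le\mu^5/100$. This leaves

$$\mathbb EV'-V\le-\tfrac34h^2\mu^3N^2+h\big(129\kappa N^{3/2}+N+17\kappa^4\big).$$

By Young's inequality, the last term is at most $\frac14h^2\mu^3N^2+C(1+\kappa^4)/(\mu^9h^2)$. Finally, $V\le2N^2$. ∎

**Lemma A.2.** *Use a constant step $h_1\le\mu^5/100$ with $1/h_1\le K^{O(1)}$. Fix $T_1$ with $16\log R/(\mu^3h_1^2)\le T_1\le K^{O(1)}\log R$. There is $M_0\le K^{O(1)}$ such that, with probability $1-O(\delta)$,*

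$$\|Z_{T_1}\|\le M_0,\qquad\max_{t\le T_1}\|F_t-F_0\|\le R^{-9/10}.$$

*Proof.* Let $\vartheta$ be the first step with $\|F_t-F_0\|>\Lambda$. Lemma A.1 gives

$$\mathbb E[V_t\mathbf 1_{\vartheta\ge t}]\le K^{O(1)}\big(R^4e^{-\mu^3h_1^2t/4}+1\big).$$

By (4), the path of $F$ up to step $\min(T_1,\vartheta)$ has expected length at most $T_1K^{O(1)}/R$. By Markov's inequality, this length is at most $R^{-9/10}<\Lambda$ with probability $1-\delta$, and then $\vartheta>T_1$. A second application of Markov's inequality bounds $V_{T_1}$. ∎

### A.3 Small steps

In the second stage we restart the clock and let each step of size $h$ last time $h$. The stage lasts time $\tau$, so it has $\tau/h$ steps, which we take to be an even integer. The symbol $\int_t^{t'}$ means $h$ times the sum over steps in $[t,t')$. The matrix $F_0$ keeps its original meaning.

Let $f(Z)=\mathcal L(BP,BF_0)$, and let $G,H$ be the two partial gradients of $\mathcal L$ at this point. Then $\|G\|\le1$ and

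$$\nabla_Bf=GP^\top+HF_0^\top,\qquad\nabla_Pf=B^\top G.$$

We write $o(1)$ for a quantity bounded by $K^{O(1)}(\sqrt{h\tau}+R^{-1/10})$. We always choose $h$ after the other parameters, with $h\tau$ a sufficiently small inverse power of $K$.

**Lemma A.3.** *Let $\max(1,M_0,\kappa)\le M\le K^{O(1)}$ and $\tau\le K^{O(1)}R^{4/5}$. At the start of the stage, fix $K^{O(1)}$ functions $\Psi$ whose gradients have size and Lipschitz constant $K^{O(1)}$ on $\|Z\|\le M+1$. With probability $1-O(\delta)$, the following hold up to and including the first time that $\|Z\|>M$. All increments of $Z$ have norm at most 1, $\|F-F_0\|\le2R^{-9/10}$, and*

$$\Psi(Z_{t'})-\Psi(Z_t)=-\int_t^{t'}\langle\nabla\Psi,\nabla f\rangle+o(1)\qquad\text{for all }t\le t'.$$

*Proof.* Stop at the exit time. The matrix $F$ moves by at most $\tau M/R^2\le R^{-9/10}$. Each increment satisfies $\mathbb E\|Z'-Z\|^2\le4M^2h^2$. With probability $1-\delta$, the squared increments therefore sum to at most $4M^2h\tau/\delta\le1$. This also bounds the sum of the Taylor remainders of $\Psi$ by $o(1)$.

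The conditional mean of an increment differs from $-h\nabla f$ by at most $3hM^2\|F-F_0\|$. These differences contribute $K^{O(1)}\tau R^{-9/10}=o(1)$. What remains is a martingale of variance $K^{O(1)}h\tau$. Kolmogorov's inequality and a union bound finish the proof. ∎

The lemma applies to $\Psi=f$, since $\ell$ is smooth and $\mathbb E_u|F_0u|^2\le\kappa^2$.

## B Proof of Theorem 3.2

Put $j=\lceil4/(\mu^2\delta)\rceil$ and $h_1=\min\{\mu^5/100,\ \mu/(40j)\}$. The first stage has $T_1=t_0+j$ steps, where $t_0=\lceil16\log R/(\mu^3h_1^2)\rceil$. Apply Lemma A.2 at both $t_0$ and $T_1$. We will choose $\tau\le K^{O(1)}$, so the second stage has $K^{O(1)}$ steps.

**Step 1: boundedness.** Let $E\le K^{O(1)}$ be a deterministic upper bound for $f+1/\mu+1$ on $\|Z\|\le M_0$. Lemma A.3 with $\Psi=f$ and (6) give, until the exit time,

$$f(Z_{t'})\le f(Z_t)+o(1)\ \ (t\le t'),\qquad\int\|\nabla f\|^2\le E,\qquad\|W\|\le E/\mu^2.\tag{10}$$

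Convexity gives $\langle\nabla_Bf,B\rangle\ge f\ge-1/\mu$. Also $\langle\nabla_Pf,P\rangle=\langle G,W\rangle\ge-E/\mu^2$. Taking $\Psi=N$ shows that $N\le M_0^2+4\tau E/\mu^2+1$. Choose $M^2$ larger than this, so that there is no exit.

**Step 2: reduction to the outlier gradient.** Suppose that

$$\int_0^\tau\|G\|^2\le J,\tag{11}$$

where $J\le K^{O(1)}$ does not depend on $\tau$. Taking $\Psi=\|P\|^2$ and using Cauchy–Schwarz gives $\|P\|^2\le M_0^2+1+2E\mu^{-2}\sqrt{J\tau}$. By convexity of $\mathcal L$,

$$f-f_*\le\langle\nabla_Bf,B-B_*\rangle+\langle G,B_*P-X_*\rangle.\tag{12}$$

Integrate (12), using $\Psi=\|B-B_*\|^2$ for the first term:

$$\frac1\tau\int_0^\tau(f-f_*)\le\frac{(M_0+\|B_*\|)^2+1}{2\tau}+\sqrt{\frac J\tau}\Big(\|X_*\|+\|B_*\|\max\|P\|\Big)\le K^{O(1)}\tau^{-1/4}.$$

The last prefactor does not depend on $\tau$, so we can choose $\tau$ to make the bound at most $\varepsilon/2$. By (10), the final value of $f$ exceeds its average by at most $o(1)$. The true loss $\mathcal L(BP,BF)$ differs from $f$ by at most $M\|F-F_0\|=o(1)$. With (7), this proves (3). It remains to establish (11).

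**Step 3: case (i).** The function $X\mapsto\mathcal L(X,Y)$ is convex and 1-smooth, and its gradient vanishes at $X=0$. Cocoercivity gives $\|G\|^2\le\langle G,W\rangle$. With $\Psi=\|P\|^2$ we get

$$\|P_t\|^2+2\int_0^t\|G\|^2\le M_0^2+1,\tag{13}$$

which implies (11).

**Step 4: case (ii).** We show that the last $j$ large steps give $B$ full row rank, and that the small steps preserve this. Call a quantity *negligible* if it is at most $K^{O(1)}(\omega+1/r+1/R)^{1/4}$, where $\omega=K^{-C}$.

For first-stage indices $t\in\mathcal I=\{t_0,\dots,T_1-1\}$, put $a_t=F_0\Pi u_t$ and $c_t=a_t\cdot F_0u_t$. For $p,q$ in the unit ball, independent of $F_0$, and for independent bulk samples $u,u'$,

$$\mathbb E(F_0p\cdot F_0q-\Lambda^2p\cdot q)^2\le2\Lambda^4/r,\qquad\mathbb E(u'\cdot\Pi u)^2\le\omega.$$

By Markov's inequality, the following hold with probability $1-O(\delta)$ for all distinct $t,t'\in\mathcal I$.

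- $c_t\ge\Lambda^2\mu/2$ and $|a_t|^2\le2\Lambda^2$.
- $|a_t\cdot F_0u_{t'}|$ and $\mathbb E_u|a_t\cdot F_0u|$ are negligible.
- $|Z_{t_0}a_t|$ is negligible. Indeed, its second moment given the past at $t_0$ is at most $\|Z_{t_0}\|^2\|\Sigma\|$, where $\Sigma=\mathbb E[a_ta_t^\top\mid F_0]$. Moreover $\mathbb E\|\Sigma\|^2=\mathbb E(a_t\cdot a_{t'})^2\le\Lambda^4(\omega+2/r)$.
- $\sum_{\mathcal I}v_tv_t^\top\succeq\frac12j\mu I$. Indeed, each conditional mean dominates $\mu I$, and the martingale part has mean squared norm at most $j$.

Define the $r\times m$ matrix $\Gamma=\sum_{\mathcal I}a_tv_t^\top/c_t$. Then $\|\Gamma\|\le3j/(\Lambda\mu)$, and $(F_tu_t)^\top\Gamma=v_t^\top$ up to a negligible error. Iterating (5) gives

$$Z_{T_1}=\Phi_{t_0}Z_{t_0}-h_1\sum_{t\in\mathcal I}\Phi_{t+1}\binom{v_t}0(F_tu_t)^\top,$$

where $\Phi_t=(I-h_1S_{T_1-1})\cdots(I-h_1S_t)$ satisfies $\|\Phi_t-I\|_{\rm op}\le2h_1j\le\mu/20$.

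Put $\theta=h_1j\mu$. It follows that $Z_{T_1}\Gamma$ is within $\theta/10$ of $-h_1\binom{\sum v_tv_t^\top}0$ in operator norm. For every unit vector $e$ we thus have $|B\Gamma e|\ge0.4\theta$ and $|P^\top\Gamma e|\le0.1\theta$. So the second stage starts with

$$-\Gamma^\top D\Gamma\succeq0.15\,\theta^2I.$$

The derivative of $D$ along $-\nabla f$ is $B^\top HF_0^\top+F_0H^\top B$, and $\|HF_0^\top\Gamma\|\le\mathbb E_u|\Gamma^\top F_0u|$ is negligible. Apply Lemma A.3 to the entries of $\Gamma^\top D\Gamma$. Over the whole stage they change by a negligible amount plus $o(1)$. Hence

$$(B\Gamma)^\top B\Gamma\succeq-\Gamma^\top D\Gamma\succeq0.09\,\theta^2I.$$

Since $B\Gamma$ is square, $|B^\top e|\ge0.3\theta/\|\Gamma\|\ge\nu:=h_1\mu^2\Lambda/10$ for every unit $e$. Therefore $\nu\|G\|\le\|B^\top G\|\le\|\nabla f\|$, and (10) gives (11) with $J=E/\nu^2$. ∎

## C Proof of Theorem 3.3

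Here $R^{-2/5}\le\Lambda\le1$, and $K$ no longer bounds $1/\Lambda$. Write $b=B^\top$ and $b_*=B_*^\top$. Run the first stage as in Appendix B. With $c$ sufficiently small, set

$$\lambda=\frac{\varepsilon\Lambda}{2K\kappa},\qquad\varsigma=c\lambda,\qquad M_1=\frac{M_0+1}\varsigma,\qquad M=\frac{200M_1^2}{\lambda\sqrt\delta}.$$

These numbers and their inverses are $K^{O(1)}$, since $\kappa/\Lambda=3\delta^{-1/4}$. Take $\tau$ to be $\Lambda^{-2}$ times a sufficiently large power of $K$. The second stage then has $\tau/h\le K^{O(1)}\Lambda^{-4}=K^{O(1)}R^2/\chi^2$ steps. Call an iterate *successful* if its true loss is at most $f_*+\varepsilon$. By (7), it suffices to find one.

**Step 1: leaving a bounded region.** Let $t_2$ be the first time that $\|Z\|>M$. Lemma A.3 and (13) hold until then, so $\|P\|\le M_0+1$.

Put $e=\Lambda b_*/K$, so that $|e|\le1$. If $t_2>\tau/2$, integrate (12) using the test functions $|b|^2$ and $e\cdot b$. This gives

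$$\int_0^{\tau/2}(f-f_*)\le K^{O(1)}\big(\Lambda^{-2}+\sqrt\tau/\Lambda\big),$$

with a prefactor independent of $\tau$. By the choice of $\tau$, some iterate is successful.

Assume from now on that $t_2\le\tau/2$. Let $t_1$ be the earliest time such that $|b|\ge M_1$ throughout $[t_1,t_2]$. Then $|b_{t_1}|\le2M_1$.

**Step 2: controlling the noise.** Define the adapted, nondecreasing scale $\rho_t=M+\kappa(t-t_2)_+$. It satisfies $\kappa\rho_t\le K^{O(1)}$. Stop the process at success, at time $\tau$, or when $\|Z_t\|>10\rho_t$.

Until then, (4) gives $\|F-F_0\|\le R^{-9/10}+10\tau\rho_\tau/R^2\le K^{O(1)}R^{-4/5}$. This is less than $\Lambda$, and it implies $|b_*|\,\|F-F_0\|\le\varepsilon/2$. With $z^*=b_*\cdot\phi$, convexity shows that at every step before stopping,

$$\mathbb E[v(z-z^*)\mid\text{past}]\ge\varepsilon/2.\tag{14}$$

With probability $1-O(\delta)$, the following hold up to and including the stopping time.

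1. The martingale parts of $\int_0^tvz$ and $\int_0^tv(z-z^*)$ are $o(1)\rho_t/\kappa$, and that of $\int_0^t|\phi|$ is $o(1)$. For the first two, multiply the increments by $\kappa/\rho_t$. The resulting martingales have variance $K^{O(1)}h\tau$, so Kolmogorov's inequality and summation by parts apply. The third needs only Kolmogorov's inequality.
2. $\sum\|Z'-Z\|^2/\rho_t^2\le Ch\tau/\delta$, by Markov's inequality.
3. For $t\ge t_2$, we have $\|P_t\|\le2(M_0+1)\rho_t/(M\sqrt\delta)\le\varsigma\lambda\rho_t/30$. Indeed, $\langle\nabla_X\mathcal L,X\rangle\ge0$ for uninformative outliers. So $\|P_t\|^2/\rho_t^2$ has conditional drift at most $100h^2$ per step, and the maximal inequality for nonnegative supermartingales applies.

We have $|b'|^2-|b|^2=-2hvz+|b'-b|^2$ and $e\cdot\phi=\Lambda z^*/K$. Combining these identities with (14) and items 1 and 2 gives

$$-\int_{t_1}^tv\,e\cdot\phi=\frac\Lambda K\Big(\int_{t_1}^tv(z-z^*)-\int_{t_1}^tvz\Big)\ge\lambda\kappa(t-t_1)-2M_1^2-o(1)\rho_t.\tag{15}$$

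**Step 3: a coordinate that ignores the outliers.** On the cone $\|P\|\le|b|/2$, the matrix $-D=bb^\top-PP^\top$ has exactly one positive eigenvalue. It lies between $|b|^2-\|P\|^2$ and $|b|^2$. Let $\tilde b$ be the corresponding eigenvector whose squared length is this eigenvalue, oriented so that $\tilde b\cdot b>0$.

The map $Z\mapsto\tilde b$ is 1-homogeneous, and it equals $b$ when $P=0$. The spectral gap is at least $\frac34|b|^2$, so the contour formula for the eigenprojection bounds its second derivative by $C/|b|$. Its derivative in the direction $SZ$ vanishes, because that of $D$ does. When $\|P\|\le\varsigma|b|$ and $\|Z'-Z\|\le|b|/10$, Taylor's formula and (5) therefore give

$$\tilde b'=\tilde b-hv\phi+O(h\varsigma|\phi|)+O(\|Z'-Z\|^2/|b|).$$

Suppose that

$$\|P\|\le\varsigma|b|\quad\text{and}\quad|b|\ge\rho/M\tag{16}$$

at all times in $[t_1,t)$. By item 2, the increments are then small enough for this expansion. Summing it and using items 1 and 2 and (15), we get, for $t_1\le t'\le t$,

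$$|\tilde b_t|\le|\tilde b_{t'}|+2\kappa(t-t')+o(1)\rho_t,\tag{17}$$

$$|b_t|\ge e\cdot\tilde b_t\ge\tfrac12\lambda\kappa(t-t_1)-4M_1^2-o(1)\rho_t.\tag{18}$$

Condition (16) holds on $[t_1,t_2]$ by construction. Since $|\tilde b_{t_2}|\ge M/2$, (17) gives $\kappa(t_2-t_1)\ge M/8$. Hence $\kappa(t-t_1)\ge\rho_t/8$ for $t\ge t_2$, and (18) gives

$$|b_t|\ge\lambda\rho_t/30.$$

Together with item 3, this propagates (16) by induction. Moreover, (17) with $t'=t_2$ shows that $\|Z_t\|\le10\rho_t$. So the process can stop only at success or at time $\tau$.

**Step 4: contradiction.** Without success, $|b_\tau|\ge\lambda\kappa\tau/60$. On the other hand, $\mathbb E[vz\mid\text{past}]\ge-1/\mu$. Items 1 and 2 then give $|b_\tau|^2\le M_0^2+C\tau/\mu$. These bounds are incompatible once $\Lambda^2\tau$ is a sufficiently large power of $K$. ∎

## D Proof of Theorem 4.1

In all tasks below, $s$ and $\xi$ are independent uniform signs, independent of $u$.

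### D.1 Full fine-tuning

Take $u=1$ and $\ell'(z)=\psi(z)+\xi/2$, where $\psi(z)$ is $z-1$ clipped to $[-\frac1{12},\frac12]$. This is an $(R,\frac1{12})$-task with $U=(0,1)$. Write the output as $z=ws+y$, and put $H_t=\eta_tR^2$. Then

$$w'=w-H_tvs,\qquad y'=y-H_tv/R^2.$$

We bound the drift of $\Psi=R^2y-|w|/2$ in two cases.

If $|w|\ge|y|+2$, the two signs of $s$ saturate $\psi$ at opposite ends. Then $\mathbb Ev=\frac5{24}$ and $\mathbb E|w'|\ge|w|-\frac7{24}H_t$. The drift is at most $-H_t/16$.

Otherwise, use $\mathbb Ev\ge-\frac1{12}$ and $\mathbb E|w'|\ge H_t/2$, the latter by averaging over $\xi$. The drift is at most $-H_t/6+1+|y|/2$.

Let $\bar H=\sum_{t<T}H_t$, so that $|y_t|\le\bar H/R^2$. If $\bar H\le R^2/2$, then $y_T\le\frac12$ surely. Otherwise, $T\le R^2/80$ gives

$$\mathbb E\Psi_T\le-\frac{\bar H}{16}+T+\frac{T\bar H}{2R^2}\le-\frac{\bar H}{32}.$$

Since $|\Psi_T|\le\frac32\bar H$, we have $\Psi_T<0$ with probability at least $1/48$. On that event, $y_T\le\frac12$ or $|w_T|\ge1$.

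In each case, one of the two equally likely outputs $y_T\pm w_T$ is at distance at least $\frac12$ from the optimal output 1. This proves (a). ∎

### D.2 Scaling factor and rank

Let $u$ be uniform on the standard basis of $\mathbb R^n$, with $n=1$ for (b) and $n=400r$ for (c). Fix a unit vector $Y_*$. Take the Huber loss, for which $\ell'(z)$ is $z-Y_*\cdot u-\xi$ clipped to $[-1,1]$. This is an $(R,\frac1{12})$-task with $U=(0,Y_*)$.

Use the variables of (4), with $b=B^\top$, $p=P$, $w=b\cdot p$ and $d=F^\top b-Y_*$. Admissibility means $h\le\frac14$. The excess loss is $\mathbb E\,g(ws+d\cdot u)$, where $g$ is even and convex, with $g(t)=t^2/4$ for $|t|\le2$. By Jensen's inequality, it is at least $g(w)$ and at least $\frac1n\sum_ig(d_i)$. Thus

$$\text{the excess loss is at least }\frac1{16n}\text{ whenever }|w|\ge1\text{ or }|d|\ge\tfrac12.\tag{19}$$

**Initialization.** With probability at least $0.9$, we have $|p_0|\le25R\Lambda$ and $\|F_0\|_{\rm op}\le25\Lambda$, together with two further bounds in (c). The $r$-th singular value of $F_0$ is at least $15\Lambda$, and the projection of $Y_*$ on its row space has norm at most $\frac14$.

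These follow from Markov's inequality and one standard fact. For $n\ge r$, the singular values of an $r\times n$ standard Gaussian matrix lie within $\sqrt r+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).

The rest of the argument is deterministic. In this appendix, put $\kappa=26\max\{\Lambda,R^{-2/5}\}$ and $M_0=6\kappa+8$. Assume for now that $\|F_t\|_{\rm op}\le\kappa$ for $t<T$.

**Step 1: balance.** Set $X_\pm=p\pm b$, $x_\pm=|X_\pm|$ and $a=hvs$. Then

$$X_\pm'=(1\mp a)X_\pm\mp hv\phi,\qquad|hv\phi|\le|a|\kappa,\qquad w=(x_+^2-x_-^2)/4.$$

Let $M$ and $\underline M$ be the larger and smaller of $x_\pm$. We claim that

$$M\le\max\{6\underline M,\ \tfrac32M_0\}.\tag{20}$$

This holds initially, since $X_+=X_-$. There are three cases for a step.

- If $M<M_0$, then $M'\le\frac32M_0$.
- If $M_0\le M\le2\underline M$, each norm changes by a factor in $[\frac12,\frac32]$. Their ratio is then at most 6.
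- If $M\ge M_0$ and $M>2\underline M$, then $|w|\ge3M^2/16\ge M\kappa+3$. The loss gradient is saturated, so $a=h\operatorname{sign}(w)$. The larger norm ends in $[M/2,M]$, and the smaller ends below $3M/4$. This suffices if $M\le\frac32M_0$. Otherwise $\underline M\ge M/6\ge\kappa$, so the smaller norm does not decrease, and the ratio stays at most 6.

**Step 2: dissipation.** Let $q=x_+x_-$ and $\bar q=\max\{q,M_0^2\}$. By (20), $M\le\sqrt{6\bar q}$. Therefore

$$q'\le(1-a^2)\bar q+5|a|\kappa\sqrt{\bar q}\le(1-a^2/2)\bar q+13\kappa^2.\tag{21}$$

Summing gives $\sum_{t<T}a_t^2\bar q_t\le2\bar q_0+CM_0^2T$. Since $|b|\le M$, (4) and Cauchy–Schwarz give

$$\|F_T-F_0\|\le R^{-2}\sum_{t<T}|a_t|M_t\le C\Big(\frac{\kappa\sqrt T}R+\frac{(1+\kappa)T}{R^2}\Big)\le\frac\kappa{26}\tag{22}$$

for $T\le cR^{8/5}$. By induction, the assumption $\|F_t\|_{\rm op}\le\kappa$ holds throughout this range.

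**Step 3: slow growth of $b$.** We claim that, for $T\ge1$,

$$|b_T|\le|w_T|+C(1+\kappa\sqrt T).\tag{23}$$

If $q_T\le2M_0^2+26\kappa^2T$, this follows from $|b|\le\sqrt{6\bar q}$. Otherwise put $\Sigma_t=\sum_{t\le i<T}a_i^2$. Iterating (21) gives

$$\bar q_T\le\max\{M_0^2,\ \bar q_te^{-\Sigma_t/2}\}+13\kappa^2T.$$

Hence $q_t\ge\frac12q_Te^{\Sigma_t/2}>M_0^2$ and $\underline M_t\ge\sqrt{q_t/6}$ for all $t\le T$.

Step $t$ rotates each of $X_\pm$ by an angle at most $2|a_t|\kappa/\underline M_t$. The two vectors start equal, so their final angle $\theta$ satisfies

$$\sqrt{q_T}\,\theta\le C\kappa\sum_{t<T}|a_t|e^{-\Sigma_t/4}\le C\kappa\sqrt T\Big(\sum_{t<T}a_t^2e^{-\Sigma_t/2}\Big)^{1/2}\le C\kappa\sqrt{2T}.$$

The last sum was bounded by $\int_0^\infty e^{-y/2}dy$. Finally,

$$2|b_T|=|X_+-X_-|\le|x_+-x_-|+\sqrt{q_T}\,\theta,\qquad|x_+-x_-|=\frac{4|w_T|}{x_++x_-}\le|w_T|.$$

This proves (23).

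**Step 4: conclusion.** At step zero, $|d|=1$. Suppose that $1\le T\le c\kappa^{-4}$ and $|w_T|<1$. Then (23) gives $|F_T^\top b_T|\le C(\kappa+\kappa^2\sqrt T)\le\frac12$, so $|d|\ge\frac12$. Since $\kappa^{-4}\asymp\min\{R^2/\chi^2,R^{8/5}\}$, (19) proves (b). It also proves (c) when $\Lambda\le R^{-2/5}$.

For (c) with $\Lambda>R^{-2/5}$, (22) gives

$$|(F_T-F_0)^\top b_T|\le\Lambda|b_T|\le\tfrac1{15}|F_0^\top b_T|.$$

Together with $Y_*\cdot F_0^\top b_T\le\frac14|F_0^\top b_T|$, this yields $Y_*\cdot F_T^\top b_T\le\frac12|F_T^\top b_T|$. Hence $|d|^2\ge\frac34$, and (19) bounds the excess loss below by $1/(6400r)$. ∎
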